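\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Fewer Steps: Dimension-Free Convergence of Split Formulations to the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dimension-free convergence of split formulations}
\institute{}
\maketitle

\begin{abstract}
The $P$-split formulations of Kronqvist, Misener and Tsay form a hierarchy that reaches the convex hull of a linear disjunction once all $n$ variables are split apart. This work constructs a conic version that reaches the convex hull of nonlinear disjunctions too, and approaches it at a rate independent of $n$. For a fixed number of affine or separable convex quadratic constraints whose Hessians span a space of dimension $d\ge2$, the relative error with $P$ splits is $O(P^{-2/(d-1)})$, whatever the coefficients. For two arbitrary ellipsoids it is at most $4/P^2$ for even $P$. We prove that the exponent is optimal among all second-order cone formulations, and that separability cannot be weakened to blocks of two variables. The original $P$-split formulations admit no such rate, even for two balls.
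\end{abstract}

\section{Introduction}
A disjunction over $n$ variables is usually modeled in one of two ways. The big-M formulation adds no continuous variables, but its relaxation can be weak. The extended convex hull formulation \cite{balas,bental,ceria} has the tightest possible relaxation, but copies all $n$ variables for every disjunct. The copies can be avoided for special structures, such as monotone on/off constraints \cite{hijazi}, homothetic sets \cite{vielma} and ReLU units \cite{anderson}. For polytopes they cannot be avoided in general: Conforti, Di Summa and Faenza \cite{conforti} show that polynomial-size linear formulations can need $\Omega(n/\log n)$ additional variables merely to approximate the convex hull of two polytopes.

Kronqvist, Misener and Tsay \cite{kmt} proposed a way to move between the two formulations. Their $P$-split formulation partitions the variables into $P$ groups and convexifies a disjunction in a few auxiliary variables per group. Their main result is that, for linear two-term disjunctions with independent bounds, the relaxations form a hierarchy from big-M at $P=1$ to the convex hull at $P=n$. Later work treats neural networks \cite{tsay}, extends the hierarchy to general disjunctions, and adds shared auxiliary variables and linking constraints \cite{kmt2}. These results do not say how close a relaxation with $P\ll n$ is to the convex hull. Moreover, for quadratic disjunctions, where the reported computational gains are largest, even the $n$-split can miss the convex hull \cite{kmt}.

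This paper addresses both points. We keep the partition, but let the auxiliary variables bound Euclidean norms instead of sums of squares, and we group variables whose coefficients are nearly proportional. The resulting \emph{conic $P$-split formulations} form a hierarchy that ends at the convex hull, with no assumption on bounds (Theorem~\ref{thm:hier}). Our main result (Theorem~\ref{thm:rate}) is that the number of splits needed for a given accuracy depends on neither $n$ nor the coefficients. Theorem~\ref{thm:lower} gives a matching lower bound for every second-order cone formulation.

The rest of the paper has three parts. Section 2 derives the formulations, proves their properties, and treats two-term disjunctions and an example. Section 3 compares them with arbitrary conic formulations, and Section 4 concludes.

\subsection{Background}
We study a disjunction
\begin{equation}\label{eq:disj}
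\bigvee_{l\in\mathcal D}\,[\,x\in F_l\,],\qquad x\in\R^n,\quad k:=|\mathcal D|,
\end{equation}
where any domain constraints that are to be convexified are included in each $F_l$. We make two assumptions.

\begin{assumption}
There are a matrix $L\in\R^{r\times n}$, closed convex sets $Y_l\subseteq\R^r$, convex functions $f_j:\R^r\to\R$ and coefficients $q_{ij}\ge0$ such that
\[
F_l=\Big\{x:\ Lx\in Y_l,\quad g_j(x):=\sum_{i=1}^nq_{ij}x_i^2+f_j(Lx)\le0\ \ \forall j\in\mathcal C_l\Big\}.
\]
The index sets $\mathcal C_l$ are disjoint and nonempty, and $m:=\sum_l|\mathcal C_l|\ge k$.
\end{assumption}

\begin{assumption}
Each $F_l$ is bounded and contains a point with $g_j<0$ for all $j\in\mathcal C_l$.
\end{assumption}

We write $Q=(q_{ij})\in\R^{n\times m}$. Its rank is the dimension of the span of the Hessians of the quadratic parts. Every disjunction of nonempty compact convex sets satisfies the assumptions with $r=n$: take $L=I$, $Y_l=F_l$ and $g_j\equiv-1$. The formulations below are small when $m$ and $r$ are small. This is so for $m$ affine or separable convex quadratic constraints, where $r\le m$. Bounding a variable, or adding a non-quadratic convex term in it, increases $r$ by at most one.

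Let $\Delta$ be the unit simplex in $\R^k$. The convex hull of \eqref{eq:disj}, without and with the binary variables, is
\[
K:=\operatorname{conv}\bigcup_lF_l,\qquad H:=\Big\{(x,\lambda):\lambda\in\Delta,\ x\in\sum_l\lambda_lF_l\Big\}.
\]
Let $B\subseteq\R^n\times\Delta$ be the continuous relaxation of a big-M formulation. We only use that $B$ is convex and that its slice at $\lambda_l=1$ is $F_l$. Thus $B$ may also be any fixed $P$-split relaxation from \cite{kmt}.

\begin{definition}
A set $R\subseteq\R^n\times\Delta$ containing $H$ has \emph{error} at most $\varepsilon$ if
\[
x\in\sum_l\lambda_lF_l+\varepsilon(K-K)\qquad\forall(x,\lambda)\in R.
\]
A set $S\subseteq\R^n$ containing $K$ has error at most $\varepsilon$ if $S\subseteq K+\varepsilon(K-K)$.
\end{definition}

With error $\varepsilon$, the bound on any objective $c^Tx$ differs from the convex hull bound by at most $\varepsilon(\max_Kc^Tx-\min_Kc^Tx)$. For $R$ this remains true under any restriction on $\lambda$, such as branching. Projecting $R$ onto $x$ does not increase the error. We prove upper bounds for $R$ and lower bounds for $S$, which is the stronger statement in each case. Up to a factor of two, the error of $S$ is the measure used in \cite{conforti}.

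For a closed convex set $Z\ni0$, we read $0\cdot Z$ as $\bigcap_{\mu>0}\mu Z$. Then $y\in\lambda Z$ is the usual perspective constraint \cite{ceria,vielma}.

\section{Conic relaxations between big-M and convex hull}
We first move each disjunct to its analytic center \cite{sonnevend}. Let $c^l$ maximize $\prod_{j\in\mathcal C_l}(-g_j)$ over $F_l$, and scale each $g_j$ so that $g_j(c^l)=-1$. The scaling does not change the rank of $Q$. Let $A\in\R^{(r+m)\times n}$ consist of the rows of $L$ and the rows $(q_{ij}c^l_i)_i$ for $l\in\mathcal D$, $j\in\mathcal C_l$. Expanding $1+g_j(c^l+z)$ gives
\begin{equation}\label{eq:Z}
Z_l:=F_l-c^l=\Big\{z:\ Az\in V_l,\quad\sum_iq_{ij}z_i^2+\varphi_j(Az)\le1\ \ \forall j\in\mathcal C_l\Big\},
\end{equation}
where $V_l\ni0$ is closed and convex, $\varphi_j$ is convex, and $\varphi_j(0)=0$. The choice of center implies
\begin{equation}\label{eq:center}
\sum_{j\in\mathcal C_l}\varphi_j(Az)\ge0\qquad\text{whenever }Az\in V_l.
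\end{equation}
Indeed, for small $\tau>0$ we have $\tau z\in Z_l$ and $\varphi_j(\tau Az)\le\tau\varphi_j(Az)$. Maximality gives $\prod_j\big(1-\tau^2\sum_iq_{ij}z_i^2-\tau\varphi_j(Az)\big)\le1$, and the first-order term yields \eqref{eq:center}.

Next we separate the scale of each variable from the proportions of its coefficients. Put $\sigma_{il}:=\sum_{j\in\mathcal C_l}q_{ij}$, and let $w_i$ be the smallest positive $\sigma_{il}$, or $1$ if there is none. With $0/0:=0$, define
\[
t_{il}:=\sigma_{il}/w_i,\qquad\pi_{ij}:=q_{ij}/\sigma_{il}\quad(j\in\mathcal C_l),\qquad\text{so that}\quad q_{ij}=w_it_{il}\pi_{ij}.
\]
We call $((t_{il})_l,(\pi_{ij})_j)\in\R^{k+m}$ the \emph{type} of variable $i$.

Now partition the variables into groups $\mathcal I_1,\dots,\mathcal I_P$. Let $\Omega_s$ be the vertex set of the smallest axis-parallel box containing the types in $\mathcal I_s$. Denote the coordinates of $\omega\in\Omega_s$ by $T_l(\omega)$ and $\Pi_j(\omega)$. For $i\in\mathcal I_s$, let $\theta_i$ be the unique distribution on $\Omega_s$ that has independent coordinates and whose mean is the type of $i$. Writing $\E_i$ for its expectation, we have
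\begin{equation}\label{eq:mean}
q_{ij}=w_i\,\E_i[T_l\Pi_j]\qquad\forall j\in\mathcal C_l.
\end{equation}

We derive the formulation from a larger one, in which $z_i$ is replaced by a function $y_i$ on the support of $\theta_i$. For $y=(y_1,\dots,y_n)$ define the averages
\[
u_i(y):=\E_i[y_i],\qquad v^l_i(y):=\E_i[T_ly_i]/t_{il},
\]
with $v_i^l:=u_i$ if $t_{il}=0$. Let $A_s$ be $A$ with the columns outside $\mathcal I_s$ set to zero. The \emph{lifted disjunct} $\widetilde Z_l$ is the set of all $y$ satisfying
\begin{equation}\label{eq:lift}
\begin{aligned}
&Au\in V_l,\qquad A_su=A_sv^l&&\forall s\in\{1,\dots,P\},\\
&\sum_iw_i\,\E_i[T_l\Pi_jy_i^2]+\varphi_j(Au)\le1&&\forall j\in\mathcal C_l.
\end{aligned}
\end{equation}

This system depends on $y$ only through a few norms and linear forms. For a \emph{block} $b=(s,\omega)$ with $\omega\in\Omega_s$, let $y_b$ be the vector with entries $\sqrt{w_i\theta_i(\omega)}\,y_i(\omega)$, over those $i\in\mathcal I_s$ with $\theta_i(\omega)>0$. Write $D_bz$ for this vector when $y_i\equiv z_i$. The quadratic term in \eqref{eq:lift} equals $\sum_bT_l(\omega)\Pi_j(\omega)\norm{y_b}^2$. The vectors $A_su$ and $A_sv^l$, $l\in\mathcal D$, depend on $y_b$ through its inner products with at most $(k+1)(r+m)$ fixed vectors. Let the columns of $U_b$ be an orthonormal basis of their span.

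In \eqref{eq:lift}, replace $U_b^Ty_b$ by $\xi_b$ and $\norm{y_b}^2$ by $\norm{\xi_b}^2+\alpha_b^2$, where $\alpha_b\ge0$. This defines a closed convex set $\widehat Z_l\ni0$ of vectors $(\xi,\alpha)$.

\begin{definition}
The \emph{conic $P$-split formulation} of \eqref{eq:disj} is
\begin{equation}\label{eq:split}
\begin{aligned}
&U_b^TD_bz=\sum_l\xi^l_b,\qquad\norm{(I-U_bU_b^T)D_bz}\le\sum_l\alpha^l_b&&\forall b,\\
&(\xi^l,\alpha^l)\in\lambda_l\widehat Z_l&&\forall l\in\mathcal D,\\
&(x,\lambda)\in B,\qquad\lambda\in\{0,1\}^k,
\end{aligned}
\end{equation}
where $z$ abbreviates $x-\sum_l\lambda_lc^l$. We denote by $R$ the projection of its continuous relaxation onto $(x,\lambda)$.
\end{definition}

The following lemma shows that nothing is lost in passing from $y$ to $(\xi,\alpha)$.

\begin{lemma}\label{lem:lift}
A point $(x,\lambda)\in B$ lies in $R$ if and only if there are $y^l\in\lambda_l\widetilde Z_l$ with $\sum_ly^l_i\equiv z_i$ for all $i$.
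\end{lemma}
\begin{proof}
Given the $y^l$, put $\xi_b^l=U_b^Ty^l_b$ and $\alpha^l_b=\norm{(I-U_bU_b^T)y_b^l}$, and use the triangle inequality. Conversely, given the $(\xi^l,\alpha^l)$, put
\[
y^l_b=U_b\xi^l_b+\frac{\alpha^l_b}{\sum_{l'}\alpha^{l'}_b}\,(I-U_bU_b^T)D_bz.
\]
Then $\sum_ly^l_b=D_bz$, $U_b^Ty_b^l=\xi_b^l$ and $\norm{y_b^l}^2\le\norm{\xi^l_b}^2+(\alpha_b^l)^2$. In each direction, membership in $\mu$ times one set implies membership in $\mu$ times the other for every $\mu>0$. This also covers $\lambda_l=0$. \qed
\end{proof}

\begin{remark}\label{rem:size}
A group has at most $2^{k+m}$ blocks, and a block has at most $k+k(k+1)(r+m)$ auxiliary variables. A singleton group has at most $2k$ auxiliary variables. None of these counts involves $n$. If the $f_j$ are affine and the $Y_l$ are polyhedra, \eqref{eq:split} adds only linear and second-order cone constraints to $B$.
\end{remark}

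\subsection{Properties of the conic $P$-split formulation}
We begin with the hierarchy, which requires neither linearity nor independent bounds.

\begin{theorem}\label{thm:hier}
The conic $P$-split relaxations have the following properties.
\begin{enumerate}
\item[(a)] $H\subseteq R\subseteq B$. In particular, \eqref{eq:split} is a correct formulation of \eqref{eq:disj}.
\item[(b)] Refining the partition gives a relaxation contained in $R$.
\item[(c)] If, within each group, the rows of $Q$ are positive multiples of one another, then $R=H$. In particular, the $n$-split gives the convex hull.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $z=\sum_l\lambda_lz^l$ with $z^l\in Z_l$. By \eqref{eq:mean}, the constant functions $y^l_i\equiv\lambda_lz^l_i$ satisfy the conditions of Lemma~\ref{lem:lift}.

(b) Mark the objects of the finer partition by primes. For each $i$, draw $\omega'$ from $\theta_i'$. Then round each coordinate of $\omega'$ independently to an endpoint of the corresponding side of the coarser box, preserving its mean. The result $\omega$ has distribution $\theta_i$, and
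\[
\E[T_l(\omega)\mid\omega']=T_l(\omega'),\qquad\E[T_l(\omega)\Pi_j(\omega)\mid\omega']=T_l(\omega')\Pi_j(\omega').
\]
Consider the linear map $y'\mapsto y$ given by $y_i(\omega)=\E[y_i'(\omega')\mid\omega]$. It preserves constant functions, $u$, and every $v^l$. By Jensen's inequality,
\[
\E[T_l(\omega)\Pi_j(\omega)y_i(\omega)^2]\le\E[T_l(\omega)\Pi_j(\omega)y'_i(\omega')^2]=\E[T_l(\omega')\Pi_j(\omega')y_i'(\omega')^2].
\]
So it maps $\widetilde Z_l'$ into $\widetilde Z_l$ for every $l$, and Lemma~\ref{lem:lift} gives $R'\subseteq R$.

(c) All variables in a group have the same type, so each $\Omega_s$ is a single point. Then $u=v^l=y$ and $\widetilde Z_l=Z_l$. Since $Z_l$ is bounded, $0\cdot Z_l=\{0\}$, and Lemma~\ref{lem:lift} gives $R\subseteq H$. \qed
\end{proof}

If $Q$ has rank at most one, part (c) gives the convex hull with two groups, formed by the zero and the nonzero rows. For instance, a linear disjunction over a ball needs a single split. For larger rank we use the following partitions.

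\begin{definition}
Variable $i$ is \emph{regular} if $\sigma_{il}>0$ for all $l$. For a positive integer $N$, the partition $\mathcal P_N$ puts every irregular variable in its own group. Two regular variables share a group if and only if they have the same labels
\[
\big\lfloor Nt_{il}^{-1/4}\big\rfloor\quad\forall l,\qquad\big\lfloor N\pi_{ij}^{1/2}\big\rfloor\quad\forall j.
\]
\end{definition}

For a regular variable $\min_lt_{il}=1$, so all labels lie in $\{0,\dots,N\}$, however badly the data are scaled. We can now state the main result.

\begin{theorem}\label{thm:rate}
Let $\operatorname{rank}Q\le d$ with $d\ge2$, and let $N\ge4\sqrt m$. Then $\mathcal P_N$ has at most $kr+(3m^2N)^{d-1}$ groups, and its conic split relaxation has error at most $500\,m/N^2$.
\end{theorem}

The proof uses two lemmas. The first is a case of an inequality of Shisha and Mond \cite{shisha}. It is the reason that the error is quadratic in $1/N$.

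\begin{lemma}\label{lem:means}
If a random variable $W$ takes values in $\{a,b\}$ with $0<a\le b$, then $\E[W]-1/\E[1/W]\le(\sqrt b-\sqrt a)^2$.
\end{lemma}
\begin{proof}
Put $\zeta=1/\E[1/W]$. Since $W+ab/W=a+b$, the left-hand side equals $a+b-ab/\zeta-\zeta\le a+b-2\sqrt{ab}$. \qed
\end{proof}

\begin{lemma}\label{lem:key}
For the partition $\mathcal P_N$ with $N\ge4\sqrt m$, every $y\in\widetilde Z_l$ satisfies $u(y)\in Z_l+500\,mN^{-2}(K-K)$.
\end{lemma}
\begin{proof}
Write $\delta=N^{-2}$, $T=T_l$, $t_i=t_{il}$ and $v=v^l$. For a group $\mathcal I_s$ of regular variables and $j\in\mathcal C_l$, put
\[
e_s=\sum_{i\in\mathcal I_s}w_i\E_i[Ty_i^2],\qquad G_{sj}=\sum_{i\in\mathcal I_s}w_i\E_i[T\Pi_jy_i^2].
\]
On such a group $|\sqrt{\Pi_j}-\sqrt{\pi_{ij}}|\le1/N$, so $\Pi_j\ge\pi_{ij}-2\sqrt{\pi_{ij}}/N$. As $\sum_{j\in\mathcal C_l}\pi_{ij}=1$, we get $\sum_{j\in\mathcal C_l}\Pi_j\ge1-2\sqrt m/N\ge1/2$. Adding the inequalities in \eqref{eq:lift} and using \eqref{eq:center} gives
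\begin{equation}\label{eq:energy}
\sum_se_s\le2m.
\end{equation}

Fix a regular group. For $a\in\R^n$ write $|a|_\sigma^2=\sum_{i\in\mathcal I_s}\sigma_{il}a_i^2$ and $|a|_w^2=\sum_{i\in\mathcal I_s}w_ia_i^2$. Steps 1--3 show that one of the choices $\hat u=u$ or $\hat u=v$ on this group satisfies
\begin{equation}\label{eq:goal}
\sum_{i\in\mathcal I_s}q_{ij}\hat u_i^2\le G_{sj}+2\delta e_s\quad\forall j\in\mathcal C_l,\qquad|u-\hat u|_w\le324\,\delta\sqrt{e_s}.
\end{equation}

\emph{Step 1: averaging over $\Pi_j$.} Let $\bar y_i=\E_i[y_i\mid T]$. The square roots of the values of $\Pi_j+\delta$ differ by at most $1/N$. Lemma~\ref{lem:means} therefore gives $1/\E_i[1/(\Pi_j+\delta)]\ge\pi_{ij}$. Since $\Pi_j$ is independent of $T$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cs}
\pi_{ij}\bar y_i^2\le\E_i[(\Pi_j+\delta)y_i^2\mid T].
\end{equation}
Define $\eta_i\ge0$ by $t_i\eta_i^2=\E_i[T(\bar y_i-v_i)^2]$. As $\E_i[T(\bar y_i-v_i)]=0$, we have $\E_i[T\bar y_i^2]=t_i(v_i^2+\eta_i^2)$. Multiply \eqref{eq:cs} by $w_iT$, take expectations and sum. Do the same with $\bar y_i^2\le\E_i[y_i^2\mid T]$. This gives
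\begin{equation}\label{eq:step1}
\sum_{i\in\mathcal I_s}q_{ij}(v_i^2+\eta_i^2)\le G_{sj}+\delta e_s,\qquad|v|_\sigma^2+|\eta|_\sigma^2\le e_s.
\end{equation}

\emph{Step 2: comparing the two averages.} Let $p=\lfloor Nt_i^{-1/4}\rfloor$ be the label of the group. Both $T$ and $t_i$ are at least $(N/(p+1))^4$, so
\begin{equation}\label{eq:norms}
|a|_w\le(p+1)^2\delta\,|a|_\sigma\qquad\forall a.
\end{equation}
From $u_i-v_i=\E_i[(1-T/t_i)(\bar y_i-v_i)]$ and Cauchy--Schwarz,
\[
(u_i-v_i)^2\le\E_i\big[(1-T/t_i)^2/T\big]\,t_i\eta_i^2=\big(t_i\E_i[1/T]-1\big)\eta_i^2.
\]
If $p\ge1$, the values $T^-\le T^+$ of $T$ satisfy $T^+/T^-\le(1+1/p)^4$. Lemma~\ref{lem:means} and $\E_i[1/T]\le1/T^-$ give $t_i\E_i[1/T]-1\le(\sqrt{T^+/T^-}-1)^2\le9/p^2$. Hence
\begin{equation}\label{eq:uv}
|u_i-v_i|\le3\eta_i/p\qquad\text{if }p\ge1.
\end{equation}

\emph{Step 3: choosing $\hat u$.} Suppose first that $p\ge1$ and $|\eta|_\sigma>27\sqrt{e_s}/p$. Then $p>27$ by \eqref{eq:step1}. We take $\hat u=u$. Fix $j\in\mathcal C_l$, put $\kappa_i=\pi_{ij}+\delta$, and let $\kappa$ be the minimum of $\kappa_i$ over the group. The labels give $\kappa_i\le3\kappa$, because $(a+1)^2+1\le3(a^2+1)$ for all $a$. By \eqref{eq:uv} and \eqref{eq:step1},
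\begin{align*}
\sum_{i\in\mathcal I_s}\sigma_{il}\kappa_i(u_i^2-v_i^2)&\le3\kappa\Big(\frac6p|v|_\sigma|\eta|_\sigma+\frac9{p^2}|\eta|_\sigma^2\Big)\le\frac{27\kappa}p\sqrt{e_s}\,|\eta|_\sigma\\
&\le\kappa|\eta|_\sigma^2\le\sum_{i\in\mathcal I_s}\sigma_{il}\kappa_i\eta_i^2.
\end{align*}
Since $\sigma_{il}\kappa_i=q_{ij}+\delta\sigma_{il}$, it follows from \eqref{eq:step1} that
\[
\sum_{i\in\mathcal I_s}q_{ij}u_i^2\le\sum_{i\in\mathcal I_s}\sigma_{il}\kappa_i(v_i^2+\eta_i^2)\le G_{sj}+2\delta e_s.
\]
This proves \eqref{eq:goal} in the first case.

Otherwise we take $\hat u=v$, and \eqref{eq:step1} gives the first part of \eqref{eq:goal}. If $p\ge1$, then \eqref{eq:norms} and \eqref{eq:uv} give
\[
|u-v|_w\le(p+1)^2\delta\cdot\frac3p\cdot\frac{27}p\sqrt{e_s}\le324\,\delta\sqrt{e_s}.
\]
If $p=0$, then $T\ge\delta^{-2}$, so $|u|_w^2\le\sum_{i\in\mathcal I_s}w_i\E_i[y_i^2]\le\delta^2e_s$. Also $|v|_w\le\delta\sqrt{e_s}$ by \eqref{eq:step1} and \eqref{eq:norms}. Thus \eqref{eq:goal} holds in all cases.

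\emph{Step 4: combining the groups.} For an irregular variable put $\hat u_i=u_i$. Its quadratic term in \eqref{eq:lift} is exactly $q_{ij}u_i^2$. The equations in \eqref{eq:lift} give $A_s\hat u=A_su$ for all $s$, so $A\hat u=Au\in V_l$. By \eqref{eq:energy} and \eqref{eq:goal},
\[
\sum_iq_{ij}\hat u_i^2+\varphi_j(A\hat u)\le1+4m\delta\qquad\forall j\in\mathcal C_l.
\]
The left-hand side is convex in $\hat u$ and vanishes at $0$. Hence $\hat u\in(1+4m\delta)Z_l$.

Each regular group has an index $l'$ whose label $\lfloor Nt_{il'}^{-1/4}\rfloor$ is $N$, which means that $\sigma_{il'}=w_i$ throughout the group. Assign the group to one such $l'$. Let $\rho^{l'}$ be the restriction of $u-\hat u$ to the groups assigned to $l'$, and put $\gamma_{l'}^2=\sum_iw_i(\rho_i^{l'})^2$. Then $A\rho^{l'}=0$, and $\sum_iq_{ij}(\rho^{l'}_i)^2\le\gamma_{l'}^2$ for $j\in\mathcal C_{l'}$. So $\rho^{l'}\in\gamma_{l'}Z_{l'}$. By \eqref{eq:energy} and \eqref{eq:goal},
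\[
\sum_{l'}\gamma_{l'}\le\sqrt k\cdot324\,\delta\sqrt{2m}\le459\,m\delta.
\]
Every $Z_{l'}$ lies in the convex set $K-K$. Therefore $u=\hat u+\sum_{l'}\rho^{l'}$ lies in $Z_l+463\,m\delta(K-K)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
Let $(x,\lambda)\in R$, and take $y^l$ from Lemma~\ref{lem:lift}. Then $z=\sum_lu(y^l)$. If $\lambda_l=0$, all positive multiples of $y^l$ lie in $\widetilde Z_l$, so Lemma~\ref{lem:key} forces $u(y^l)=0$. If $\lambda_l>0$, apply Lemma~\ref{lem:key} to $y^l/\lambda_l$. Summing over $l$ gives the error bound.

It remains to count the groups. Suppose $\sigma_{il}=0$ for more than $r$ indices $i$. Then some nonzero vector supported on them lies in the kernel of $L$, and $F_l$ contains a line. So there are at most $kr$ irregular variables.

The labels of a regular variable are determined by which of the inequalities
\[
\sigma_{il'}\ge(p/N)^4\sigma_{il},\qquad q_{ij}\ge(p/N)^2\sigma_{il}\qquad(l,l'\in\mathcal D,\ j\in\mathcal C_l,\ p=1,\dots,N)
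\]
hold. These are $h\le2m^2N$ homogeneous linear inequalities in row $i$ of $Q$. Scaled to have sum one, the rows lie in an affine space of dimension at most $d-1$. After a slight shift of the hyperplanes, every row lies in an open cell of their arrangement, and the cell determines the labels. There are at most $\sum_{a\le d-1}\binom ha\le(h+1)^{d-1}\le(3m^2N)^{d-1}$ cells. \qed
\end{proof}

Together, the two theorems give a hierarchy with a dimension-free rate.

\begin{corollary}\label{cor:main}
Let $\operatorname{rank}Q\le d$ with $d\ge2$, and let $N=\lceil4\sqrt m\rceil$. The partitions $\mathcal P_N,\mathcal P_{2N},\mathcal P_{4N},\dots$ give nested relaxations between big-M and the convex hull. For every $\varepsilon\in(0,1]$, one of them has error at most $\varepsilon$ and uses
\[
O\big(r+\varepsilon^{-(d-1)/2}\big)\text{ splits and }O\big((r+1)\,\varepsilon^{-(d-1)/2}\big)\text{ auxiliary variables}.
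\]
The implied constants depend only on $m$ and $d$.
\end{corollary}
\begin{proof}
Each partition refines the previous one, because $\lfloor2a\rfloor$ determines $\lfloor a\rfloor$. Apply Theorems~\ref{thm:hier} and~\ref{thm:rate} and Remark~\ref{rem:size}. \qed
\end{proof}

\subsubsection{Two-term disjunctions}
For two ellipsoids the formulation is simpler and the constant is small. Separability is no restriction here: two positive definite forms can be diagonalized by one linear change of variables, which does not affect the error. We may thus assume $Z_l=\{z:\sum_iq_{il}z_i^2\le1\}$ for $l=1,2$. This is \eqref{eq:Z} with an empty matrix $A$, so the variables $\xi$ disappear. Omitting $B$, we obtain
\begin{equation}\label{eq:two}
\begin{aligned}
&\norm{D_b(x-\lambda_1c^1-\lambda_2c^2)}\le\alpha_b^1+\alpha_b^2&&\forall b,\\
&\Big(\sum_{b=(s,\omega)}T_l(\omega)(\alpha^l_b)^2\Big)^{1/2}\le\lambda_l,\qquad\alpha^l\ge0&&\forall l\in\{1,2\},\\
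&\lambda_1+\lambda_2=1,\qquad\lambda\in\{0,1\}^2.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:two}
For any two ellipsoids and any even $P$, there is a partition with at most $P$ groups for which \eqref{eq:two} is a correct formulation, has at most $4P$ auxiliary variables and $2P+2$ cone constraints, and has error at most $4/P^2$.
\end{theorem}
\begin{proof}
Let $N=P/2$. For each $i$, one of $t_{i1},t_{i2}$ equals $1$. Group the variables by which one it is, and by which interval $[(p-1)/N,p/N]$, $1\le p\le N$, contains the power $-1/4$ of the other. Ties are broken arbitrarily. Each $\Omega_s$ has at most two points, which gives the size. If $\lambda_l=1$, the other vector $\alpha^{l'}$ vanishes, and by \eqref{eq:mean} the system reduces to $x\in F_l$.

Lemma~\ref{lem:lift} also holds with $B$ omitted. As in the proof of Theorem~\ref{thm:rate}, it suffices to show $u(y)\in Z_l+N^{-2}(K-K)$ for $y\in\widetilde Z_l$. Put $e_i=w_i\E_i[T_ly_i^2]$, so that $\sum_ie_i\le1$. Let $\beta_i=\E_i[1/T_l]^{1/2}$ and $\gamma_i=t_{il}^{-1/2}\le\beta_i$. Cauchy--Schwarz gives $w_iu_i^2\le\beta_i^2e_i$. Hence $\hat u_i=\gamma_iu_i/\beta_i$ satisfies $q_{il}\hat u_i^2\le e_i$, and $\hat u\in Z_l$.

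Let $a,b$ be the values of $T_l^{-1/2}$ on the group of $i$. Taking expectations in $1/T_l+a^2b^2T_l=a^2+b^2$ gives $\beta_i^2+(ab/\gamma_i)^2=a^2+b^2$. Therefore
\begin{align*}
\beta_i-\gamma_i&=(\beta_i+ab/\gamma_i)-(\gamma_i+ab/\gamma_i)\\
&\le\sqrt{2(a^2+b^2)}-2\sqrt{ab}\le2(\sqrt b-\sqrt a)^2\le2/N^2,
\end{align*}
where we used $\sqrt{2(a^2+b^2)}+2\sqrt{ab}\le2(a+b)$. So $\sum_iw_i(u_i-\hat u_i)^2\le4/N^4$. If $t_{il}=1$, then $T_l=1$ almost surely under $\theta_i$, and $u_i=\hat u_i$. For all other $i$ we have $w_i=q_{il'}$, where $l'\ne l$. Thus $u-\hat u\in2N^{-2}Z_{l'}=N^{-2}(F_{l'}-F_{l'})$. \qed
\end{proof}

For example, $20$ splits guarantee an error of at most $1\%$ in every dimension.

\subsection{Illustrative example}
To see why norms are needed, take the $n$-dimensional version of the example in \cite{kmt}:
\begin{equation}\label{eq:ex}
\Big[\sum_{i=1}^nx_i^2\le1\Big]\ \lor\ \Big[\sum_{i=1}^n(3-x_i)^2\le1\Big].
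\end{equation}
With one group, \eqref{eq:two} reduces to $\norm{x-3\lambda_2\mathbf 1}\le1$. This is the known convex hull formulation for homothetic sets \cite{vielma}.

In contrast, a $P$-split relaxation in the sense of \cite{kmt,kmt2} over a box $\mathcal X$ has the form
\begin{equation}\label{eq:old}
S=\{x\in\mathcal X:\ \exists\,\alpha\in G,\ \ \psi_s(x)\le\alpha_s\ \ \forall s\in\{1,\dots,M\}\},
\end{equation}
with $M\le2P$. Here $G$ is convex, the $\psi_s$ are convex and additively separable, and equality may be imposed when $\psi_s$ is affine. This covers every choice of partition, bounds and linking constraints.

\begin{proposition}\label{prop:old}
Every relaxation of \eqref{eq:ex} of the form \eqref{eq:old} with $M\le n-2$ has error at least $\frac34\sqrt{n-M-1}-\frac12$.
\end{proposition}
\begin{proof}
We use the vertex argument behind the Shapley--Folkman lemma. Consider the polytope of all $\tau\in[0,1]^n$ with
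\[
\sum_i(\tau_i-\tfrac12)=0,\qquad\sum_i(\tau_i-\tfrac12)\big(\psi_{si}(3)-\psi_{si}(0)\big)=0\quad\forall s,
\]
where $\psi_s(x)=\sum_i\psi_{si}(x_i)$. It is nonempty, and a vertex $\tau$ has at most $M+1$ fractional entries. For $x=3\tau$, convexity gives $\psi_s(x)\le\frac12(\psi_s(0)+\psi_s(3\cdot\mathbf1))$, with equality if $\psi_s$ is affine. Averaging the vectors $\alpha$ that belong to the two centers shows $x\in S$.

The vector $c=x-\frac32\mathbf 1$ is orthogonal to $\mathbf 1$, and $\norm c\ge\frac32\sqrt{n-M-1}$. On $K$ the objective $c$ ranges over $[-\norm c,\norm c]$, whereas $c^Tx=\norm c^2$. So the error is at least $(\norm c-1)/2$. \qed
\end{proof}

The original hierarchy therefore needs $P>n/2-1$ splits before its error on \eqref{eq:ex} can fall below $1/4$.

\section{Comparison with arbitrary conic formulations}
We now show that no other second-order cone formulation has a better dimension-free rate.

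\begin{definition}
A \emph{conic relaxation of size $M$} is a set $S\supseteq K$ of the form
\[
S=\{x:\ \exists\,\zeta\in G,\ \ \norm{\Gamma_sx+\beta_s(\zeta)}\le a_s^Tx+b_s(\zeta)\ \ \forall s\in\{1,\dots,M\}\},
\]
where $G\subseteq\R^M$ is convex, the maps $\beta_s,b_s$ are affine, and the matrices $\Gamma_s$ have any number of rows.
\end{definition}

The vector $\zeta$ collects the auxiliary and relaxed binary variables. Convex constraints on $\zeta$ alone are not counted. Linear equations, linear inequalities and convex quadratic constraints can all be written in this form.

Given such a relaxation, let $\mathcal V$ be the subspace of all $x$ such that, for every $s$, $a_s^Tx=0$ and $\Gamma_sx$ is orthogonal to the image of $\beta_s$. Its codimension is at most $M(M+2)$.

\begin{lemma}\label{lem:avg}
Let $x^1,\dots,x^k\in S\cap\mathcal V$ and $x\in\mathcal V$. If $\norm{\Gamma_sx}\le\frac1k\sum_l\norm{\Gamma_sx^l}$ for all $s$, then $x\in S$.
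\end{lemma}
\begin{proof}
On $\mathcal V$, constraint $s$ reads $(\norm{\Gamma_sx}^2+\norm{\beta_s(\zeta)}^2)^{1/2}\le b_s(\zeta)$. The left-hand side is convex in the pair $(\norm{\Gamma_sx},\zeta)$ and nondecreasing in its first entry. So the average of the vectors $\zeta$ belonging to the $x^l$ works for $x$. \qed
\end{proof}

Both lower bounds below also use the elementary inequality
\begin{equation}\label{eq:root}
\sqrt{\gamma^2+\nu}\ge\gamma+\nu/3\qquad\text{for }\gamma,\nu\ge0\text{ with }\gamma^2+\nu\le9/4.
\end{equation}

\subsubsection{Separable constraints}
The idea is that each cone constraint can be tight near only one type of variable, while $M$ points cannot lie close to all types in a $(d-1)$-dimensional grid.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $M\ge1$ and $n\ge2^{2d+1}M^3$. There is a disjunction of $d$ axis-parallel ellipsoids in $\R^n$ for which every conic relaxation of size $M$ has error at least $(2M)^{-2/(d-1)}/(72d^3)$.
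\end{theorem}
\begin{proof}
Let $g=\lceil(2M)^{1/(d-1)}\rceil\ge2$. Let $\mathcal T$ be the set of $t\in\R^d$ with $\sum_lt_l=d$ whose first $d-1$ entries range over $g$ equally spaced points from $1-\frac1{2d}$ to $1+\frac1{2d}$. Then $\mathcal T\subseteq[\frac12,\frac32]^d$, its mean is $\mathbf1$, and $J:=|\mathcal T|$ satisfies $2M\le J\le2^dM$. Distinct points of $\mathcal T$ are at distance at least
\[
h:=\frac1{d(g-1)}\ge\frac{(2M)^{-1/(d-1)}}d.
\]
Divide $x$ into subvectors $x_t$, $t\in\mathcal T$, each with at least $2^{d+1}M^2$ entries, and put
\[
F_l=\Big\{x:\sum_{t\in\mathcal T}\norm{x_t}^2/t_l\le J\Big\},\qquad l=1,\dots,d.
\]

Let $S$ be a conic relaxation of size $M$. Choose successively unit vectors $v_t\in\mathcal V$, supported on subvector $t$, with $\Gamma_sv_t\perp\Gamma_sv_{t'}$ for all $s$ and $t\ne t'$. This is possible because each choice is subject to at most $M(M+2)+M(J-1)<2^{d+1}M^2$ homogeneous linear equations. The point $x^l=\sum_tt_lv_t$ lies in $F_l\cap\mathcal V$. For $c=\frac1J\sum_tv_t$, Cauchy--Schwarz gives $|c^Tx|\le1$ on every $F_l$, and hence on $K$.

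Put $W_s=\sum_t\norm{\Gamma_sv_t}^2$. Indices with $W_s=0$ satisfy the condition of Lemma~\ref{lem:avg} on the whole span of the $v_t$, so we ignore them. For the others, let $\mu_s(t)=\norm{\Gamma_sv_t}^2/W_s$, and let $\gamma^s\in\R^d$ be the mean of this distribution on $\mathcal T$. Call $t$ \emph{far} if it is at distance at least $h/2$ from every $\gamma^s$. Each $\gamma^s$ excludes at most one point, so at least half of $\mathcal T$ is far. Let $p_s$ be the $\mu_s$-probability of the far points. By \eqref{eq:root} and $\sum_l\gamma_l^s=d$,
\[
\frac1d\sum_l\frac{\norm{\Gamma_sx^l}}{\sqrt{W_s}}=\frac1d\sum_l\sqrt{\E_{\mu_s}[t_l^2]}\ge1+\frac{\E_{\mu_s}\norm{t-\gamma^s}^2}{3d}\ge1+\frac{p_sh^2}{12d}.
\]
Now let $\delta=h^2/(18d)$ and $x=\sum_tv_t+\delta\sum_{t\text{ far}}v_t$. Then
\[
\frac{\norm{\Gamma_sx}}{\sqrt{W_s}}=\sqrt{1+p_s(2\delta+\delta^2)}\le1+\frac32p_s\delta=1+\frac{p_sh^2}{12d}.
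\]
Lemma~\ref{lem:avg} gives $x\in S$. Since $c^Tx\ge1+\delta/2$, the error is at least $\delta/4=h^2/(72d)$. \qed
\end{proof}

\begin{corollary}
Fix $d\ge2$. In the worst case over all $n$ and all disjunctions of $d$ axis-parallel ellipsoids in $\R^n$, the smallest conic relaxation with error at most $\varepsilon$ has size $\Theta(\varepsilon^{-(d-1)/2})$ as $\varepsilon\to0$. Conic $P$-split formulations attain this size.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:lower}, and Corollary~\ref{cor:main} with $m=d$ and $r\le d$. \qed
\end{proof}

This is also the exponent for approximating a $d$-dimensional convex body by polytopes \cite{dudley}, although here the ambient dimension is unrestricted.

\subsubsection{Partially separable constraints}
The original $P$-split construction extends to partially separable functions \cite{kmt,kmt2}. Dimension-free convergence does not, already for three disjuncts.

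\begin{theorem}\label{thm:nonsep}
For every even $n$ there are three ellipsoids in $\R^n$, each defined by a sum of quadratics in the pairs $(x_1,x_2),(x_3,x_4),\dots$, such that every conic relaxation of size $M\le\sqrt{n/54}$ has error at least $1/48$.
\end{theorem}
\begin{proof}
View $x$ as a $2\times(n/2)$ matrix. For $l=1,2,3$ and $\phi_l=2\pi l/3$, put
\[
\Sigma_l=I+\frac12\begin{pmatrix}\cos\phi_l&\sin\phi_l\\\sin\phi_l&-\cos\phi_l\end{pmatrix},\qquad F_l=\{x:\tr(x^T\Sigma_l^{-1}x)\le2\}.
\]
Given a conic relaxation $S$, choose successively orthonormal $v_1,\dots,v_{3M+2}\in\R^{n/2}$ such that $ev_t^T\in\mathcal V$ and $\Gamma_s(ev_t^T)\perp\Gamma_s(e'v_{t'}^T)$ for all $e,e'\in\R^2$, all $s$ and all $t\ne t'$. Each choice is subject to at most $2M(M+2)+(4M+1)(3M+1)\le26M^2<n/2$ homogeneous linear equations.

Define positive semidefinite $2\times2$ matrices $W_{st}$ by $e^TW_{st}e=\norm{\Gamma_s(ev_t^T)}^2$. As in Radon's lemma, the $3M+1$ equations $\sum_t\kappa_t=0$ and $\sum_t\kappa_tW_{st}=0$ have a nonzero solution. Scale it so that its positive entries sum to one, and put
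\[
v_\pm=\sum_{\pm\kappa_t>0}\sqrt{|\kappa_t|}\,v_t,\qquad W_s=\sum_{\kappa_t>0}\kappa_tW_{st}=\sum_{\kappa_t<0}|\kappa_t|W_{st}.
\]
The vectors $v_+,v_-$ are orthonormal. For $X\in\R^{2\times2}$, the point $\iota(X)=X[v_+\ v_-]^T$ lies in $\mathcal V$ and satisfies $\norm{\Gamma_s\iota(X)}^2=\tr(X^TW_sX)$. Since $\tr\Sigma_l=2$, we have $x^l:=\iota(\Sigma_l)\in F_l$. For $c=\iota(I)/2$, Cauchy--Schwarz gives $|\langle c,x\rangle|\le1$ on $K$.

Fix $s$ with $W_s\ne0$, and scale the constraint so that $\tr W_s=1$. Then $\gamma_l:=\tr(W_s(\Sigma_l-I))=\frac\rho2\cos(\phi_l-\phi)$ for some angle $\phi$ and some $\rho\in[0,1]$. Hence $\sum_l\gamma_l=0$ and $\frac13\sum_l\gamma_l^2\le\frac18$. From $(\Sigma_l-I)^2=I/4$ we get $\norm{\Gamma_sx^l}^2=(1+\gamma_l)^2+(\frac14-\gamma_l^2)$. Now \eqref{eq:root} gives
\[
\frac13\sum_l\norm{\Gamma_sx^l}\ge1+\frac13\Big(\frac14-\frac18\Big)=\frac{25}{24}\norm{\Gamma_s\iota(I)}.
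\]
By Lemma~\ref{lem:avg}, $x=\frac{25}{24}\iota(I)$ lies in $S$. Since $\langle c,x\rangle=25/24$, the error is at least $1/48$. \qed
\end{proof}

\section{Conclusions}
Splitting norms instead of sums gives a hierarchy that reaches the convex hull of nonlinear disjunctions. For a fixed number of affine or separable quadratic constraints, its error after $P$ splits is $O(P^{-2/(d-1)})$ in every dimension, and no second-order cone formulation has a better exponent.

The results have two limitations. When bounds on all $n$ variables must be convexified together with the disjunction, then $r=n$ and the formulation is no smaller than the extended one. Also, apart from the case of two ellipsoids, the constants are large and grow exponentially with $m$. We have not tested the formulations computationally.

\end{document}
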